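\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\newtheorem{Theorem}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{bem}{Remark}
\newtheorem{bsp}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}

\title[Averaged Wilcoxon rank sums in arbitrary norms]{Averaged Wilcoxon rank sums in arbitrary norms: the sharp dimension threshold for symmetric unimodal data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The averaged Wilcoxon statistic over interpoint distances has a Gaussian null limit when a certain agreement probability $P_1$ exceeds $1/2$. Betken, Marjanovic and Proksch asked whether this inequality is universal and how $P_1$ depends on the dimension and the metric. We prove $P_1>1/2$ for every norm on $\R^D$ and every density in $L^{4/3}$, and for every atomless law on the line. Our main result is that the infimum of $P_1-1/2$ over all norms and all symmetric unimodal densities has exact order $D^{-2}$. For comparable sample sizes $n$ and $m$, the Gaussian limit holds uniformly over this class if and only if $n/D^2\to\infty$. For log-concave densities the order is $D^{-2}$ up to logarithms, and for isotropic log-concave densities with the Euclidean distance it is exactly $D^{-1}$. For the Euclidean distance in dimension $D\ge3$, a finite moment $\E|X-X'|^{-(D-1)}$ implies $P_1>1/2$ without any density, and this exponent is sharp.
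\end{abstract}
\maketitle

\section{Introduction}

Interpoint distances turn a multivariate two-sample problem into a univariate one. By the theorem of Maa, Pearl and Bartoszy\'nski \cite{MPB}, recently extended in \cite{BMP25}, the within-sample and between-sample distance laws determine whether two sufficiently regular distributions agree. Tests may use the distances themselves, as in \cite{BF}, or only their ranks. Such tests can be computed in any dimension and for any metric, but their behaviour may change when the dimension is large; see \cite{ZS} for tests of energy type.

Betken, Marjanovic and Proksch \cite{BMP} proposed a rank test that estimates the probability that a within-sample distance is smaller than an independent between-sample distance. Its attraction is a Gaussian null limit, which makes resampling unnecessary. Both this limit and the accompanying variance formula depend on the strict inequality
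\begin{equation}\label{eq:P1}
P_1:=\Prob\big(\I_{\{d(X_1,X_2)\le d(X_3,X_4)\}}=\I_{\{d(X_1,X_5)\le d(X_6,X_7)\}}\big)>\tfrac12 .
\end{equation}
For the classical Wilcoxon statistic the corresponding probability is a universal constant. Here it depends on the distribution and on the metric. Theorem 3 of \cite{BMP} gives \eqref{eq:P1} for norms when the support is unbounded, and also when the ball masses around two points of the support are ordered simultaneously for all radii, strictly for some. The outlook of that article leaves open whether \eqref{eq:P1} is universal, whether it holds for the Canberra distance, and how $P_1$ is governed by dimension and metric. The last question matters because the test is intended for high-dimensional data.

This paper addresses these questions. In fixed dimension we show that \eqref{eq:P1} holds for every norm as soon as the density lies in $L^{4/3}$, which is weaker than the square integrability on which the test problem in \cite{BMP} is based. Without a regularity assumption it fails in every dimension $D\ge2$, although never for atomless laws on the line.

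We then determine how close to $1/2$ the probability $P_1$ can be. Over all norms and all symmetric unimodal densities, the smallest gap has order $D^{-2}$. This class contains the normal, uniform and Cauchy models simulated in \cite{BMP} and involves no moment condition. It follows that the null distribution is within $CD/\sqrt{\min(n,m)}$ of the Gaussian in Wasserstein distance. The resulting requirement $n\gg D^2$ is also necessary for uniform convergence: below it, data close to the rank-one matrices, compared in the operator norm, produce a non-Gaussian limit. We also determine the order of the gap for log-concave densities, up to logarithms, and for isotropic log-concave densities with the Euclidean distance.

Most of the lower bounds come from one observation. Contracting the sample shortens all distances, so on average a point lowers the ranks of its distances by moving towards the origin. In differential form this is a virial identity, a device familiar from mechanics. We make it quantitative by a change of measure as in the Chapman--Robbins inequality \cite{CR}, together with the theorems of Anderson \cite{And} and Pr\'ekopa \cite{Pre}.

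Section \ref{sec:prelim} recalls the statistic and relates $P_1$ to its limit law. Section \ref{sec:main} states the results, Section \ref{sec:outlook} lists what remains open, and the proofs are in Section \ref{sec:app}.

\medskip\noindent
\textit{Notation.} We write $\|\cdot\|$ for a general norm on $\R^D$, $|\cdot|$ for the Euclidean norm, $\sd$ for the standard deviation and $\mathcal W_1$ for the Wasserstein $1$-distance. The letters $c$ and $C$ denote positive absolute constants whose values may change.

\section{Mathematical Preliminaries}\label{sec:prelim}

We work under the null hypothesis. Thus $X,X',X_1,X_2,\dots,Y_1,Y_2,\dots$ are independent with common law $\mu$, and $d$ is a symmetric measurable dissimilarity. Let $F$ be the distribution function of $R:=d(X,X')$. We assume that there are \emph{no ties}, meaning that $F$ is continuous. If $d$ comes from a norm and $\mu$ has a density, then $F$ is even absolutely continuous. Put
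\begin{equation}\label{eq:p}
u_r(x):=\Prob(d(x,X)\le r),\qquad p(x):=\int u_r(x)\,dF(r)=1-\E F(d(x,X)).
\end{equation}

\begin{lem}\label{lem:basic}
We have $\E p(X)=\frac12$ and $P_1=\frac12+2\Var p(X)$. If $d$ is continuous and $P_1=\frac12$, then $p=\frac12$ on the support of $\mu$. If in addition $d$ comes from a norm, this support is compact.
\end{lem}

\begin{proof}
The variable $F(R)$ is uniform, so $\E p(X)=\frac12$. Conditioning on $X_1$ as in \cite[Lemma 2]{BMP} gives $P_1=\E[p(X)^2+(1-p(X))^2]$, which is the stated formula. By dominated convergence, $p$ is continuous when $d$ is, and for a norm $p(x)\to0$ as $\|x\|\to\infty$.
\end{proof}

\subsection{The test statistic}

For $n\ge3$ and $m\ge1$, let $\bar T$ be the average of
\[
h(X_{i_1},X_{i_2},X_{i_3},Y_j):=\I_{\{d(X_{i_1},X_{i_2})\le d(X_{i_3},Y_j)\}}
\]
over distinct $i_1,i_2,i_3\le n$ and over $j\le m$. This is the statistic $T^{(n,m)}$ of \cite{BMP} divided by its number of terms. Write
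\[
W_{n,m}:=\frac{\bar T-\frac12}{\sd \bar T},\qquad
v_{n,m}:=\frac12\Big(\frac1n+\frac1m\Big)\Big(P_1-\frac12\Big),\qquad \ell:=\min(n,m).
\]
In this normalization, $v_{n,m}$ is asymptotically equivalent to the leading variance term in \cite[Theorem 2]{BMP}.

\begin{lem}\label{lem:hoeff}
There is an orthogonal decomposition $\bar T-\frac12=A+Q$, where
\[
A=\frac1n\sum_{i\le n}\big(p(X_i)-\tfrac12\big)-\frac1m\sum_{j\le m}\big(p(Y_j)-\tfrac12\big),\qquad \Var A=v_{n,m},
\]
with the following properties.
\begin{enumerate}
\item[(a)] $Q=Q(h)$ for a linear map satisfying $\E Q(g)^2\le C\ell^{-2}\E g^2$ for all square integrable kernels $g$.
\item[(b)] $\E Q^2\ge\binom n2^{-1}\big(\frac7{12}-P_1\big)$.
\item[(c)] Let $\mu$ and $d$ be fixed with $P_1=\frac12$, and let $n/(n+m)\to\lambda\in(0,1)$ as $n\to\infty$. Then $nQ$ converges in law to a variable that is neither Gaussian nor constant.
\end{enumerate}
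\end{lem}

\begin{proof}
Use the Hoeffding decomposition \cite{Hoe}, \cite[Chapter 11]{Jan}. The conditional expectations of $h$ given one of its four arguments are $p$, $p$, $1-p$ and $1-p$. Hence the first order part is $A$. Let $Q$ collect the components of order at least two. A component of order $j$ has variance at most $C\ell^{-j}$ times the second moment of the kernel, which gives (a).

For (b), consider the component that depends on pairs of $X$'s. The function $q(x,x'):=\Prob(d(x,X)\le d(x',X'))$ satisfies $q(x,x')+q(x',x)=1$ almost everywhere. The argument pairs $(1,3)$ and $(2,3)$ therefore contribute nothing after averaging over ordered pairs of indices. The argument pair $(1,2)$ contributes the average of the second order part of $1-F(d(X_i,X_j))$. This part has variance $\frac1{12}-2\Var p(X)=\frac7{12}-P_1$.

For (c), the components of order at least three are negligible. Approximate the second order kernels in $L^2$ by finite sums of products and apply the central limit theorem. This standard argument \cite[Chapter 11]{Jan} shows that $nQ$ converges, together with its variance, to $\sum_j\theta_j(\xi_j^2-1)$ with independent standard normal $\xi_j$. By (b), some $\theta_j$ is nonzero. The fourth cumulant $48\sum_j\theta_j^4$ of the limit is therefore positive.
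\end{proof}

For a fixed law and comparable sample sizes, \eqref{eq:P1} is thus necessary as well as sufficient for the Gaussian limit. It can fail.

\begin{bsp}\label{ex:sphere}
Let $D\ge2$, and let $\mu$ be a law without ties on the Euclidean unit sphere that is invariant under $x\mapsto-x$. For $|x|=1$ we have $p(x)=\Prob(\langle x,X_2\rangle-\langle X_3,X_4\rangle\ge0)=\frac12$, since the difference is symmetric and atomless. Hence $P_1=\frac12$. By radial projection, $P_1=\frac12$ also holds for the cosine dissimilarity and any even density on $\R^D$, including all centred normal densities.
\end{bsp}

\subsection{Classes of distributions}

We call a density \emph{symmetric unimodal} if, after a translation, it is a mixture of uniform densities on origin-symmetric convex bodies; compare \cite{DJ}. This class contains all even densities with convex superlevel sets and all products of symmetric unimodal univariate densities. With the centre at the origin, such a density is non-increasing along rays. By Anderson's theorem \cite{And}, so is $u_r$, for every norm and every $r$.

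If the density is log-concave, then so are the functions $u_r$ and the density of $X-X'$, by Pr\'ekopa's theorem \cite{Pre}. A law is \emph{isotropic} if it has mean zero and identity covariance. We use three known facts about a log-concave random vector $Z$ in $\R^D$. For every norm and every $s>0$,
\begin{equation}\label{eq:lc}
\Prob(\|Z\|>s\,\E\|Z\|)\le Ce^{-cs},\qquad \Prob(\|Z\|\le s\,\E\|Z\|)\le Cs,
\end{equation}
by Borell \cite{Bor} and Lata{\l}a \cite{Lat}, respectively. If $Z$ is isotropic, the thin-shell theorem of Klartag and Lehec \cite{KL} gives
\begin{equation}\label{eq:shell}
\E\big(|Z|-\sqrt D\big)^2\le C .
\end{equation}

\section{Main results}\label{sec:main}

The first theorem concerns a fixed distribution.

\begin{Theorem}\label{thm:fixed}
In each of the following cases there are no ties and $P_1>\frac12$.
\begin{enumerate}
\item[(a)] The distance comes from an arbitrary norm, and $\mu$ has a density in $L^{4/3}(\R^D)$.
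\item[(b)] The distance is Euclidean, and $\mu$ has a density that either lies in $L^{(2D+2)/(2D+1)}(\R^D)$ or is bounded on some open half-space of positive probability.
\item[(c)] The distance is Euclidean, $D=1$, and $\mu$ has no atoms.
\item[(d)] The distance is Euclidean, $D\ge2$, and $\E|X-X'|^{-s}<\infty$ for $s=\max\{D-1,\frac{D+1}2\}$.
\item[(e)] The distance is the Canberra distance $\sum_i|x_i-y_i|/(x_i+y_i)$ on $(0,\infty)^D$, and the coordinatewise logarithm of $X$ has a density $g$ with $\int_{\R^{D-1}}\|g(\cdot,y)\|_{L^2(\R)}\,dy<\infty$.
\end{enumerate}
\end{Theorem}

\begin{bem}
For $D\ge3$ the exponent in (d) is $D-1$ and cannot be lowered. Indeed, the uniform law on the sphere has $\E|X-X'|^{-s}<\infty$ for all $s<D-1$, and $P_1=\frac12$ by Example \ref{ex:sphere}. Case (e) covers log-normal vectors with nonsingular covariance and vectors with independent Gamma or Pareto coordinates.
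\end{bem}

To describe the influence of dimension and metric, define three infima of $P_1-\frac12$:
\begin{itemize}
\item $\gamma_{\rm U}(D)$, over all norms and all symmetric unimodal densities on $\R^D$;
\item $\gamma_{\rm LC}(D)$, over all norms and all log-concave densities;
\item $\gamma_{\rm E}(D)$, over all isotropic log-concave densities, for the Euclidean norm.
\end{itemize}

\begin{Theorem}\label{thm:order}
For every $D\ge1$,
\begin{align*}
\textnormal{(a)}\quad&\frac{c}{D^2}\le\gamma_{\rm U}(D)\le\frac C{D^2},\\
\textnormal{(b)}\quad&\frac{c}{D^2\log^5(2D)}\le\gamma_{\rm LC}(D)\le\frac{C\log^2(2D)}{D^2},\\
\textnormal{(c)}\quad&\frac cD\le\gamma_{\rm E}(D)\le\frac CD .
\end{align*}
\end{Theorem}

The upper bounds in (b) and (c) both use the uniform law on a Euclidean ball. For one and the same distribution, a change of norm can thus reduce $P_1-\frac12$ by a factor of almost $D$.

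The exponent in (a) determines when the Gaussian approximation is uniformly valid.

\begin{Theorem}\label{thm:clt}
\textnormal{(a)} For every norm, every symmetric unimodal density on $\R^D$, and all $n\ge3$, $m\ge1$,
\[
\mathcal W_1\big(\mathcal L(W_{n,m}),\mathcal N(0,1)\big)\le\frac{CD}{\sqrt{\min(n,m)}},\qquad
1\le\frac{\Var\bar T}{v_{n,m}}\le1+\frac{CD^2}{\min(n,m)} .
\]
\textnormal{(b)} Let $m=m_n$ satisfy $n/(n+m)\to\lambda\in(0,1)$, and let $D=D_n$. Then $W_{n,m}$ converges in law to $\mathcal N(0,1)$ for every sequence of norms and symmetric unimodal densities on $\R^{D_n}$ if and only if
\[
n/D_n^2\to\infty .
\]
The counterexamples can be taken to have bounded densities with compact support.
\end{Theorem}

\begin{bem}
The statistic $W_{n,m}$ is standardized by its exact variance, so a better variance estimate cannot repair the failure in (b). The variance formula itself can fail even for the Euclidean distance. For the uniform law on a ball, $n=m$ and large $D$, Lemma \ref{lem:hoeff}(b) and the proof of Theorem \ref{thm:order}(c) give $\Var\bar T/v_{n,n}\ge1+cD/n$. This is consistent with the underestimation of the variance reported for small samples in \cite{BMP}.
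\end{bem}

\section{Outlook}\label{sec:outlook}

Three questions remain open. First, we do not know whether $P_1>\frac12$ for \emph{every} density when $D\ge2$. By Theorem \ref{thm:fixed}(b), a Euclidean counterexample would have to be unbounded on every open half-space of positive probability. Second, in the plane the critical exponent in Theorem \ref{thm:fixed}(d) is only located between $1$ and $3/2$. Third, the power of the logarithm in Theorem \ref{thm:order}(b) is undetermined, and we have not shown that isotropy can be dropped in Theorem \ref{thm:order}(c).

\section{Appendix}\label{sec:app}

For a norm, let $\nu(z)$ be its gradient, which exists almost everywhere. It is odd and bounded, and it satisfies $\langle\nu(z),z\rangle=\|z\|$ and $|\langle\nu(z),x\rangle|\le\|x\|$. Let $w\ge0$ be a Borel function with $\E[w(R)\|X\|]<\infty$, and suppose that $\nu(X-X')$ exists almost surely. Exchanging $X$ and $X'$ gives the virial identity
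\begin{equation}\label{eq:virial}
\E\big[w(R)\langle\nu(X-X'),X\rangle\big]=\tfrac12\E\big[w(R)\langle\nu(X-X'),X-X'\rangle\big]=\tfrac12\E[R\,w(R)] .
\end{equation}

\subsection{Proof of Theorem \ref{thm:fixed}}

In each case we suppose that $P_1=\frac12$ and derive a contradiction. The absence of ties is immediate except in (d), where it is checked below.

\medskip\noindent
\textbf{Parts (a) and (b).} Let $f$ be the density. Its support is compact by Lemma \ref{lem:basic}, so $R\le r_{\max}$ for some $r_{\max}<\infty$. The function $\Phi(z):=F(\|z\|)$ lies in $W^{1,1}_{\rm loc}(\R^D)$, with $\nabla\Phi(z)=F'(\|z\|)\nu(z)$. To see this, approximate $F'$ in $L^1$ by continuous functions and use polar coordinates. Hence $1-p=\Phi*f$ lies in $W^{1,1}_{\rm loc}$ and has gradient $\nabla\Phi*f$. The gradient of a Sobolev function vanishes almost everywhere on each of its level sets. Since $\mu$ has a density, we obtain
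\begin{equation}\label{eq:balance}
\E\big[F'(R)\,\nu(X-X')\mid X\big]=0\quad\text{almost surely},
\end{equation}
where the conditional integral converges absolutely almost surely.

Suppose that $F'\in L^2$, that is, $\E F'(R)<\infty$. Then \eqref{eq:virial} applies with $w=F'$. Its left side vanishes by \eqref{eq:balance}, while its right side is $\frac12\int rF'(r)^2dr>0$. Under the two integrability assumptions it therefore suffices to show $F'\in L^2$.

If $f\in L^{4/3}$, the density $\varphi$ of $X-X'$ is in $L^2$ by Young's inequality. In polar coordinates $F'(r)=r^{D-1}\int\varphi(r\theta)\,d\sigma(\theta)$, where $\sigma$ is a finite measure on the unit sphere $S$ of the norm. The Cauchy--Schwarz inequality gives $\int F'^2\le\sigma(S)\,r_{\max}^{D-1}\int\varphi^2<\infty$. This proves (a).

For the Euclidean norm we may assume $D\ge2$ in the first case of (b), since for $D=1$ it coincides with (a). Let $\mathcal A_r$ be the operator of averaging over spheres of radius $r$, and let $q=(D+1)/D$. By Strichartz \cite{Str} and Littman \cite{Lit}, $\mathcal A_1$ is bounded from $L^q$ to $L^{D+1}$. By scaling, the norm of $\mathcal A_r$ is proportional to $r^{-D(D-1)/(D+1)}$. Hence the bilinear map
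\[
(f_1,f_2)\longmapsto\Big(r\mapsto r^{D-1}\int f_2\,\mathcal A_rf_1\Big)
\]
is bounded from $L^q\times L^q$ to $L^\infty(0,r_{\max})$. It is also bounded from $L^1\times L^1$ to $L^1(0,r_{\max})$. Bilinear Riesz--Thorin interpolation at the midpoint makes it bounded from $L^s\times L^s$ to $L^2(0,r_{\max})$ for $s=(2D+2)/(2D+1)$. Its value at $(f,f)$ is a positive multiple of $F'$, so $F'\in L^2$.

Finally, let $f$ be bounded on a half-space $\{\langle e,x\rangle>t\}$ of positive probability, and put $\psi(x):=(\langle e,x\rangle-t)_+$. The function $\psi f$ is bounded and $F'(|\cdot|)$ is integrable on $\R^D$, so $\E[\psi(X)F'(R)]<\infty$. Testing \eqref{eq:balance} against $\psi(X)e$ and exchanging $X$ and $X'$ yields
\[
\E\big[F'(R)R^{-1}(\psi(X)-\psi(X'))\langle e,X-X'\rangle\big]=0 .
\]
The integrand is nonnegative. It is positive with positive probability, because $F'(R)>0$ almost surely. This is a contradiction.

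\medskip\noindent
\textbf{Part (c).} After an affine map, the convex hull of the support is $[0,1]$. For $0\le t\le\frac12$ let $\alpha=\mu([0,t])$ and $\beta=\mu([1-t,1])$. Then
\[
1-F(1-t)\le2\alpha\beta\le\alpha^2+\beta^2\le F(t).
\]
By symmetry, $F(t)+F(1-t)\ge1$ on all of $[0,1]$. The last inequality in the display is strict if $t>0$ and $\mu((t,1-t))>0$, since two points of $(t,1-t)$ are then within distance $t$ with positive probability. As $\mu$ has no atoms, this happens for all $t$ in some interval $(0,t_0)$, and that interval has positive probability. Therefore
\[
2-p(0)-p(1)=\E[F(X)+F(1-X)]>1,
\]
which contradicts $p(0)=p(1)=\frac12$.

\medskip\noindent
\textbf{Part (d).} We use a result of Mattila and Sj\"olin \cite{MS}. If $\mu$ has compact support and $\E|X-X'|^{-(D+1)/2}<\infty$, then $R$ has the continuous density
\[
F'(r)=c_Dr^{D-1}\int\widehat\sigma(r\xi)\,|\widehat\mu(\xi)|^2d\xi ,
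\]
where $\sigma$ is surface measure on the sphere. Since $|\widehat\sigma(\xi)|\le C_D|\xi|^{-(D-1)/2}$, the Fourier expression for the Riesz energy gives $F'(r)=O(r^{(D-1)/2})$. Applied to the restrictions of $\mu$ to balls, this shows that there are no ties.

If $P_1=\frac12$, the support is compact and the result applies to $\mu$ itself. Hence $z\mapsto F(|z|)$ and $p$ are continuously differentiable. By \eqref{eq:virial}, $-\E\langle X,\nabla p(X)\rangle=\frac12\int rF'^2>0$. So there is a point of the support at which $\nabla p\ne0$. Near this point the support lies in the $C^1$ hypersurface $\{p=\frac12\}$. Thus $\mu$ charges a set of finite $(D-1)$-dimensional Hausdorff measure. Such a set carries no nonzero measure of finite $(D-1)$-energy \cite[Theorem 8.7]{Mat}, which contradicts the assumption.

\medskip\noindent
\textbf{Part (e).} Let $\zeta$ and $\zeta'$ be the logarithms of $X$ and $X'$. Then $R=\rho(\zeta-\zeta')$ with $\rho(z)=\sum_i\tanh(|z_i|/2)$, and $F$ is absolutely continuous. The function $\Phi:=F\circ\rho$ is absolutely continuous on every line parallel to the first axis, with $\int|\partial_1\Phi|\,dz_1\le2$. By Fubini's theorem, $\Phi*g$ is absolutely continuous on such lines, with derivative $\partial_1\Phi*g$. Since $\Phi*g$ is constant on the support of $g$, this derivative vanishes at $\zeta$ almost surely. The density $\varphi$ of $\zeta-\zeta'$ satisfies
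\[
\int\sup_{z_1}\varphi(z_1,y)\,dy\le\Big(\int\|g(\cdot,y)\|_{L^2(\R)}\,dy\Big)^2<\infty
\]
by the Cauchy--Schwarz inequality. Hence $\E|\partial_1\Phi(\zeta-\zeta')|<\infty$. Multiplying by $\tanh\zeta_1$ and exchanging $\zeta$ and $\zeta'$ gives
\[
\E\big[(\tanh\zeta_1-\tanh\zeta_1')\,F'(R)\,\partial_1\rho(\zeta-\zeta')\big]=0 .
\]
The integrand is almost surely positive, which is a contradiction. \hfill$\Box$

\subsection{A contraction inequality}

All lower bounds in Theorem \ref{thm:order} follow from the next lemma. The density $F'$ may have high peaks, so we apply \eqref{eq:virial} only to a bounded part $w$ of it. For the remainder, a one-sided estimate is enough.

\begin{lem}\label{lem:contract}
Let $d$ come from a norm and let $\mu$ have density $f$. Suppose that $a,L,r_0\ge0$ are such that, for all $x\in\R^D$, $t\in[\frac12,1]$ and $r\ge r_0$,
\begin{equation}\label{eq:C1}
f(tx)\ge e^{-aD(1-t)}f(x),\qquad u_r(tx)\ge e^{-L(1-t)}u_r(x).
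\end{equation}
Let $w$ be bounded with $0\le w\le F'\I_{[r_0,\infty)}$. Suppose that $J:=\E[Rw(R)]>0$, and that $B<\infty$ bounds the $L^2$ norm of $\|X\|\,\E[w(R)\mid X]$. Put $\kappa:=J/(4B)$ and $\delta:=\kappa^2/(2(a+2)D)$. If
\begin{equation}\label{eq:C2}
L\int_{r_0}^\infty F\,(F'-w)\,dr\le\frac J8\qquad\text{and}\qquad F(r_0)^2\le\frac{\delta J}8,
\end{equation}
then
\[
\sd p(X)\ge\frac{J^2}{128\,(a+2)\,D\,B}.
\]
The lemma remains true if the number $D$ is replaced by a larger one in \eqref{eq:C1}, in $\delta$ and in the conclusion.
\end{lem}

\begin{proof}
Let $H(x):=\E[w(\|x-X'\|)\langle\nu(x-X'),x\rangle]$. Then $\E H(X)^2\le B^2$, and $\E H(X)=J/2$ by \eqref{eq:virial}. In particular $\kappa\le\frac12$ and $\delta\le\frac12$.

Put $t=1-\delta$. For $s\in[t,1]$, the density of $sX$ satisfies
\[
s^{-D}f(x/s)\le e^{(a+2)D\delta}f(x)=e^{\kappa^2/2}f(x).
\]
Its likelihood ratio with respect to $\mu$ therefore has variance at most $e^{\kappa^2/2}-1\le\kappa^2$. By the Cauchy--Schwarz inequality,
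\begin{equation}\label{eq:CR}
|\E g(sX)-\E g(X)|\le\kappa\sd g(X)\qquad\text{for all }g\in L^2(\mu).
\end{equation}

Write $F'=w+w_1+w_0$ with $w_0=F'\I_{[0,r_0)}$, and split $p=p_w+p_{w_1}+p_{w_0}$ accordingly, where $p_w(x):=\int u_r(x)w(r)\,dr$. We bound the change of each part under the contraction.

First, $p_w(x)=\E\,G(\|x-X'\|)$ for the Lipschitz function $G(r)=\int_r^\infty w$. Since $X'$ has a density, the chain rule and Fubini's theorem give $p_w(tx)-p_w(x)=\int_t^1H(sx)\,ds/s$. By \eqref{eq:CR}, $\E H(sX)\ge J/2-\kappa B=J/4$. Hence
\[
\E p_w(tX)-\E p_w(X)\ge\delta J/4 .
\]
Second, $u_r(tx)-u_r(x)\ge-L\delta u_r(x)$ for $r\ge r_0$, and $\E u_r(X)=F(r)$. Hence
\[
\E p_{w_1}(tX)-\E p_{w_1}(X)\ge-L\delta\int Fw_1\,dr\ge-\delta J/8 .
\]
Third, $p_{w_0}\ge0$ and $\E p_{w_0}(X)=F(r_0)^2/2\le\delta J/16$.

Adding the three estimates and applying \eqref{eq:CR} to $p$ gives $\kappa\sd p(X)\ge\delta J/16$, which is the claim. The dimension entered only through the upper bound on the Jacobian $s^{-D}$, so the last statement follows as well.
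\end{proof}

\subsection{Proof of Theorem \ref{thm:order}: lower bounds}

By Lemma \ref{lem:basic} we must bound $\Var p(X)$ from below. Translating $\mu$ or multiplying the norm by a constant does not change this variance.

\medskip\noindent
\textbf{Part (a).} Put the centre at the origin, so that \eqref{eq:C1} holds with $a=L=r_0=0$. Scale the norm so that $F(1)=0.8$. The segment $[0,x]$ contains the centres of at least $\|x\|/(2r)$ balls of radius $r$ with disjoint interiors. Each has mass at least $u_r(x)$, so
\begin{equation}\label{eq:pack}
\|x\|\,u_r(x)\le2r .
\end{equation}

If $F(40)\le0.9$, then $\Prob(\|X\|>20)\ge0.05$. For $\|x\|>20$, \eqref{eq:pack} gives $p(x)\le u_1(x)+0.2\le0.3$. Thus $\Var p(X)\ge0.05\cdot0.2^2$.

If $F(40)>0.9$, take $w=\min(F',1)\I_{[1,40]}$. We have $\Prob(1\le R\le40)\ge0.1$ and $\Prob(R\le40,\ F'(R)\le1/800)\le0.05$. Hence $J\ge0.05/800$. Since $\E[w(R)\mid X]\le u_{40}(X)$, \eqref{eq:pack} allows $B=80$. Condition \eqref{eq:C2} is trivial, and Lemma \ref{lem:contract} gives $\sd p(X)\ge c/D$.

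\medskip\noindent
\textbf{Choice of the origin for (b) and (c).} We may assume that $D$ exceeds a large absolute constant $D_0$. For smaller dimensions, the proof of (b) applies with $D_0$ in place of $D$, and (c) follows from (b).

Let $\eta=D^{-2/3}$ and choose $r_0$ with $F(r_0)=\eta$. Since $\E u_{r_0}(X)=\eta$, the set $\{u_{r_0}\ge\eta/2\}$ has probability at least $\eta/2$. Integrating $\sqrt{f(x)f(y)}\le f(\frac{x+y}2)$ over $x$ gives $\sqrt{\sup f}\int\sqrt f\le2^D$. Therefore
\[
\Prob\big(f(X)<e^{-8D}\sup f\big)\le(2e^{-4})^D .
\]
Consequently, outside any prescribed set of probability at most $C/D$, there is a point $o$ with $u_{r_0}(o)\ge\eta/2$ and $f(o)\ge e^{-8D}\sup f$. Move this point to the origin. A log-concave function $g$ satisfies $g(tx)\ge g(x)^tg(0)^{1-t}$. Applying this to $f$ and to $u_r$ shows that \eqref{eq:C1} holds with $a=8$ and $L=\log(2/\eta)$. Note that $1\le L\le C\log D$.

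\medskip\noindent
\textbf{Part (b).} Scale the norm so that $\E R=1$. Then $\E\|X-\E X\|\le1$ by Jensen's inequality. By the first bound in \eqref{eq:lc}, we may require $\|o-\E X\|\le C\log D$. After the translation, $\E\|X\|^2\le CL^2$. By the second bound in \eqref{eq:lc}, $F(r)\le C_1r$ for an absolute constant $C_1\ge1$. For a constant $\varepsilon\le1/(4C_1)$ to be chosen, put
\[
r_1=\varepsilon/\sqrt L,\qquad\Lambda=16L/r_1,\qquad w=\min(F',\Lambda)\,\I_{[\max(r_0,r_1),\infty)} .
\]
Each of the events $\{R<1/(4C_1)\}$, $\{R>4\}$ and $\{R\le4,\ F'(R)<1/16\}$ has probability at most $\frac14$, and $\Prob(R<r_0)\le\frac18$. Hence $J\ge c_0:=1/(512C_1)$.

Let $q=\Prob(R\ge\max(r_0,r_1),\ F'(R)>\Lambda)$. Then $J\ge r_1\Lambda q=16Lq$, and so
\[
L\int_{r_0}^\infty F\,(F'-w)\,dr\le LF(r_1)^2+Lq\le C_1^2\varepsilon^2+\frac J{16}\le\frac J8
\]
once $C_1^2\varepsilon^2\le c_0/16$. We can take $B=C\Lambda L\le CL^{5/2}$. Then $\delta J\ge c/(DL^5)$, which exceeds $8\eta^2=8D^{-4/3}$ for large $D$. Lemma \ref{lem:contract} gives $\sd p(X)\ge c/(DL^{5/2})$.

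\medskip\noindent
\textbf{Part (c).} By \eqref{eq:shell} and Chebyshev's inequality, we may require $|o|\le2\sqrt D$. After the translation, $\E|X|^2\le5D$. Applying \eqref{eq:shell} to $(X-X')/\sqrt2$ gives $\Prob(|R-\sqrt{2D}|\le C_2)\ge\frac34$ for an absolute constant $C_2\ge1$. The part of this event on which $F'(R)<1/(8C_2)$ has probability at most $\frac14$.

For $w=\min(F',1)\I_{[r_0,\infty)}$ we thus have $J\ge c\sqrt D$, and we can take $B=3\sqrt D$. For large $D$ we get $L\le J/8$ and $\delta J\ge cD^{-1/2}\ge8\eta^2$, so \eqref{eq:C2} holds. Lemma \ref{lem:contract} gives $\sd p(X)\ge c/\sqrt D$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:order}: upper bounds}\label{sec:upper}

Since $P_1\le1$, we may assume that $D$ is large. If $V$ is uniform on the unit ball of $\R^k$, then
\begin{equation}\label{eq:radius}
\E(1-|V|)\le1/k,\qquad\E(1-|V|)^2\le2/k^2 .
\end{equation}

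\noindent
\textbf{Part (a).} Let $k=\lfloor D/3\rfloor$. Identify a subspace of $\R^D$ with the $3\times k$ matrices, equip it with the operator norm, and extend this norm to $\R^D$. Consider first the singular law of
\begin{equation}\label{eq:rankone}
X=\Theta V^{\mathsf T},
\end{equation}
where $\Theta$ is uniform on the unit sphere of $\R^3$ and $V$ is independent of $\Theta$ and uniform on the unit ball of $\R^k$. There are no ties. Indeed, given the four directions and the ratio $|V|/|V'|$, the distance $R$ is almost surely a positive multiple of $|V|$, which has a conditional density.

Let $U=V/|V|$, $U'=V'/|V'|$, $\alpha=\langle\Theta,\Theta'\rangle$ and $\beta=\langle U,U'\rangle$. The identity
\[
\Theta U^{\mathsf T}-\Theta'U'^{\mathsf T}=\tfrac12(\Theta+\Theta')(U-U')^{\mathsf T}+\tfrac12(\Theta-\Theta')(U+U')^{\mathsf T}
\]
has orthogonal left factors and orthogonal right factors. Hence the operator norm $R_1$ of this matrix satisfies
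\begin{equation}\label{eq:R1}
R_1^2=\max\{(1+\alpha)(1-\beta),\ (1-\alpha)(1+\beta)\}.
\end{equation}
Here $\alpha$ is uniform on $[-1,1]$ and independent of $\beta$, and $\E\beta^2=1/k$. Given $\beta$ with $|\beta|\le\frac12$, the variable $R_1\le2$ therefore has a density bounded by $8$. Moreover, $|R-R_1|\le(1-|V|)+(1-|V'|)$, and this bound is independent of $(\alpha,\beta)$. With \eqref{eq:radius} and $\Prob(|\beta|>\frac12)\le4/k$ we obtain
\begin{equation}\label{eq:conc}
\sup_r\Prob(|R-r|\le s)\le C(s+1/k)\qquad\text{for all }s\ge0 .
\end{equation}

The group $O(3)\times O(k)$ preserves the norm and the law, and it acts transitively on the rank-one matrices of any given norm. So $p(X)$ is a function of $|V|$ alone, and $p(\Theta U^{\mathsf T})$ is a constant $p_*$. By \eqref{eq:p} and \eqref{eq:conc}, $|p(X)-p_*|\le C(1-|V|+1/k)$. Now \eqref{eq:radius} gives $\Var p(X)\le C/k^2$.

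To obtain a density, let $X_\varepsilon=X+\varepsilon\Xi$. Here, given $(\Theta,V)$, the vector $\Xi$ is uniform on the Euclidean unit ball of the orthogonal complement of $\{\Theta v^{\mathsf T}:v\in\R^k\}$ in $\R^D$. Given $\Theta$, the vector $X_\varepsilon$ is uniform on an origin-symmetric convex body whose volume does not depend on $\Theta$. Its density is thus symmetric unimodal, bounded and compactly supported. Since \eqref{eq:rankone} has no ties, any finite set of distance comparisons between disjoint pairs is almost surely unchanged for small $\varepsilon$. So $P_1$ converges as $\varepsilon\to0$ to its value for \eqref{eq:rankone}, and $\gamma_{\rm U}(D)\le C/D^2$.

\medskip\noindent
\textbf{Part (b).} Let $\mu$ be uniform on the Euclidean unit ball. Let $N=D^{28}$, and consider the random norm $\|z\|=\max_{j\le N}|\langle g_j,z\rangle|$ with independent standard Gaussian vectors $g_j$. It suffices to bound the average of $P_1$ over the $g_j$. We use a quantitative form of the asymptotic independence of correlated Gaussian maxima \cite{Sib}.

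Let $z_1,\dots,z_4$ be the four differences $X_1-X_2$, $X_3-X_4$, $X_1-X_5$ and $X_6-X_7$. By concentration on the sphere, outside an event of probability $Ce^{-cD}$ their pairwise cosines are at most $\frac34$ in absolute value. Condition on such $z_i$. Then $\|z_i\|=|z_i|M_i$ with $M_i=\max_j|\xi_j^i|$. The vectors $(\xi^1_j,\dots,\xi^4_j)$ are independent over $j$ and Gaussian, with unit variances and correlations in $[-\frac34,\frac34]$.

Put $\tau^2=\frac{15}8\log N$. For $i\ne i'$, considering $\xi^i_j\pm\xi_j^{i'}$ gives
\[
\Prob\big(|\xi_j^i|>\tau,\ |\xi_j^{i'}|>\tau\big)\le4e^{-4\tau^2/7}=4N^{-15/14}.
\]
The same bound holds for independent coordinates. Now replace by zero all coordinates of modulus at most $\tau$. The correlated and the independent version of the resulting vector have the same marginals, and each has two or more nonzero coordinates with probability at most $24N^{-15/14}$. Their total variation distance is therefore at most $CN^{-15/14}$. Also $\Prob(M_i\le\tau)\le\exp(-cN^{1/16}/\tau)$. Summing over $j$, we find that $(M_1,\dots,M_4)$ is within $CN^{-1/14}=CD^{-2}$ in total variation of four independent copies of $M:=M_1$.

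The calculation in Lemma \ref{lem:basic} now shows that the average of $P_1$ is at most
\[
\tfrac12+2\Var\tilde p(X)+CD^{-2},\qquad\tilde p(x):=\Prob\big(|x-X_2|M\le|X_3-X_4|M'\big),
\]
where $M$ and $M'$ are independent copies, independent of the sample.

Let $q(s)=\Prob(|\xi^1_1|>s)$. The Mills ratio bound $-q'(s)\le(1+s)q(s)$ shows that the density of $\log M$ at $\log s$ is at most
\[
s(1+s)Nq(s)(1-q(s))^{N-1}\le s(1+s)\min\{1,Ne^{-s^2/2}\}\le C\log N .
\]
By Anderson's theorem, $\E|x-X|^{-1}\le\E|X|^{-1}\le2$ for all $x$. So $\tilde p$ is Lipschitz with constant $C\log N$. It is also radial, and \eqref{eq:radius} gives $\Var\tilde p(X)\le C(\log D)^2/D^2$.

\medskip\noindent
\textbf{Part (c).} The uniform law on the unit ball is isotropic after scaling. We have $R^2=|X|^2+|X'|^2-2|X||X'|\beta$, where the cosine $\beta$ is independent of the radii and has density at most $C\sqrt D$. Since $R\le2$, it follows that $F'\le C\sqrt D\,(\E|X|^{-1})^2\le C\sqrt D$. Thus $p$ is radial and Lipschitz with constant $C\sqrt D$, and \eqref{eq:radius} gives $\Var p(X)\le C/D$. \hfill$\Box$

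\subsection{Proof of Theorem \ref{thm:clt}}

\textbf{Part (a).} By Lemma \ref{lem:hoeff} and Theorem \ref{thm:order}(a), we have $\Var A=v_{n,m}\ge c/(\ell D^2)$ and $\Var Q\le C/\ell^2$. This gives the variance estimate. It also shows that the $L^2$ distance between $W_{n,m}$ and $A/\sd A$ is at most $2\sd Q/\sd A\le CD/\sqrt\ell$.

The variable $A/\sd A$ is a sum of independent centred terms $\xi_i$ with total variance one, and $|\xi_i|\le1/(2\ell\sd A)\le CD/\sqrt\ell$. Its $\mathcal W_1$ distance to $\mathcal N(0,1)$ is at most $\sum_i\E|\xi_i|^3$ by \cite{Gol}, hence at most $CD/\sqrt\ell$.

\medskip\noindent
\textbf{Part (b).} Sufficiency follows from (a). For necessity, pass to a subsequence on which $n/D_n^2$ is bounded, so that $k=\lfloor D_n/3\rfloor\to\infty$. Consider first the law \eqref{eq:rankone} with the operator norm.

By \eqref{eq:radius} and \eqref{eq:R1}, $R^2-1-|\langle\Theta,\Theta'\rangle|\to0$ in probability. Hence $\E(h-h_\infty)^2\to0$, where
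\[
h_\infty:=\I_{\{|\langle\Theta_1,\Theta_2\rangle|\le|\langle\Theta_3,\Theta_4\rangle|\}}
\]
is evaluated at the variables $\Theta$ of the four arguments. Lemma \ref{lem:hoeff}(a) yields
\begin{equation}\label{eq:split}
n\big(\bar T-\tfrac12\big)=nA+nQ(h_\infty)+o(1)\quad\text{in }L^2 .
\end{equation}
The kernel $h_\infty$ belongs to the fixed dissimilarity $|\langle\theta,\theta'\rangle|$ on the sphere of $\R^3$. This dissimilarity has no ties, and $P_1=\frac12$ by rotation invariance. By Lemma \ref{lem:hoeff}(c), $nQ(h_\infty)$ converges in law to a variable $Q_\infty$ that is neither Gaussian nor constant.

As shown in Section \ref{sec:upper}, $A$ depends only on the radii $|V|$ of the observations. It is therefore independent of $Q(h_\infty)$. Its rescaled variance $\Var(nA)$ is $O(n/D_n^2)$, hence bounded. By \eqref{eq:split} and Lemma \ref{lem:hoeff}, $n\sd\bar T$ is bounded above and away from zero. Along a further subsequence, $W_{n,m}$ thus converges in law to $(G+Q_\infty)/s$, where $s\in(0,\infty)$ and $G$ is independent of $Q_\infty$. By Cram\'er's decomposition theorem, this limit is not Gaussian.

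Finally, replace $X$ by $X_\varepsilon$ from Section \ref{sec:upper}. For fixed $n$, the bounded statistic $\bar T$ converges almost surely as $\varepsilon\to0$ to its value for \eqref{eq:rankone}. We can therefore choose $\varepsilon_n>0$ so that the law of $W_{n,m}$ changes by at most $1/n$ in $\mathcal W_1$. The densities of $X_{\varepsilon_n}$ are symmetric unimodal, bounded and compactly supported, and they produce the same non-Gaussian subsequential limit. \hfill$\Box$

\end{document}
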